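\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}

\title{\LARGE \bf Swarm Navigation Under Second-Order Dynamics: Pairwise Braking Conditions and a Margin Suffice for Identical Robots, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much acceleration $N$ cooperating robots with second-order dynamics need to avoid one another. The robots are identical balls in $\R^n$, $n\ge2$. In the initial state and in the time-reversed final state, every pair is assumed to have a gap of at least $\epsilon$ diameters and to close slowly enough to brake with acceleration $a$. We prove that if each robot alone can perform its transfer with acceleration $a$, then the swarm can perform all the transfers in the same time, without collision, with acceleration $Ca$. In open space, $C$ depends only on $n$ and $\epsilon>0$, and not on $N$, the speeds or the distances. From such states, the swarm therefore reaches its targets within a constant factor of the minimum time. The acceleration bound extends to sufficiently small robots in any bounded connected smooth workspace, with $C$ depending also on the workspace. Among arbitrary static obstacles, the swarm can be stopped with a factor depending only on $n$ and $\epsilon$, provided no robot's braking distance exceeds its clearance. The margin cannot be dropped, and the square-root law for the closing rate is of optimal order. The motions are planned jointly, and the constants are not optimized.
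\end{abstract}

\section{Introduction}
A robot commanded in acceleration must react to an obstacle well before reaching it, and its actuators limit how late it may do so. Artificial potential fields \cite{khatib} produce this reaction from position alone. The Dissipative Avoidance Feedback (DAF) of Smaili, Tang, Berkane and Hamel \cite{daf} instead damps the closing rate along the bearing to the nearest obstacle, a mechanism used earlier between neighbors in a formation \cite{tang}. The simulations in \cite{daf} show lower accelerations than with potential fields, which its authors see as a route to fast flight. Their analysis, however, involves one active constraint at a time and no prescribed input bound. This leaves a question that does not depend on any particular controller. When many constraints are active together, how much acceleration does safe navigation require, and can it be bounded from distances and closing rates alone?

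For two robots, the braking distance gives an answer, on which the safety barrier certificates of \cite{borrmann,wang} are built. With more robots, the pairwise conditions may all hold while a collision is inevitable. Such states are called leaky corners, and identifying them without a joint reachability computation is described as an open problem in \cite{choi}. Instantaneous feasibility can be tested exactly \cite{sah}, but this does not give feasibility at later times. Certificates based on a fixed backup policy remain feasible \cite{wang,chen}, but cover only the states from which that policy is already collision-free. Recently, Wu \emph{et al.} \cite{wu} used chains of nearly touching robots to show that no fixed reduction of the assumed braking capability makes the pairwise conditions jointly valid for all team sizes.

A related line of work compares the arrival time of a swarm with that of its slowest member. Demaine \emph{et al.} \cite{demaine} obtain a constant ratio for velocity-controlled discs in the empty plane under a fixed separation requirement, and show that the ratio can grow with the number of discs when they are tightly packed. Their robots stop and turn instantly, so neither momentum nor acceleration plays a role.

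This paper shows that, for identical cooperating robots, an arbitrarily small fixed margin makes the pairwise conditions sufficient up to a constant factor. Between end states that satisfy these conditions with a margin, mutual avoidance in open space costs no time and only a constant factor in acceleration (Theorem~\ref{th:main}). The same holds for small enough robots among smooth, possibly non-convex obstacles, with a factor depending on the workspace (Theorem~\ref{th:smooth}). Among arbitrary obstacles, a safe stop is possible with a factor independent of the obstacles if each robot can brake within its clearance (Theorem~\ref{th:stop}). None of these factors grows with the number of robots, even logarithmically, and the density may be any fixed fraction of close packing. We know of no earlier size-independent bound under the pairwise braking conditions. The results concern what joint planning can achieve, and do not provide a reactive law.

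Several tools are borrowed. Routing between cells in batches follows \cite{demaine}, and expanding a formation before routing it on a grid appears in \cite{sear}. Permutations are factored as in \cite{benes,waksman}, and recursive rearrangement with acceleration-limited moves is used for atom arrays in \cite{xu}. The step that connects them to the braking conditions is that these conditions control both the density and the velocity of the swarm at a length scale growing quadratically in time.

Section~\ref{s:not} fixes the notation and Section~\ref{s:prob} states the problem. Section~\ref{s:main} presents the construction and the results. Section~\ref{s:ex} tests the assumptions on examples, and Section~\ref{s:con} concludes. The proofs are in the Appendix.

\section{Notation and Preliminaries}\label{s:not}
Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\B(o,r)$ is the closed ball with center $o$ and radius $r$, and $r_+:=\max(r,0)$. A \emph{configuration} is a list $x=(x_1,\dots,x_N)$ of points of $\R^n$. We write $x_{ij}:=x_i-x_j$ and $\|x\|_\infty:=\max_i\|x_i\|$, and call $x$ \emph{$s$-separated} if $\|x_{ij}\|\ge s$ for all $i\ne j$. A \emph{motion} is a curve of configurations with Lipschitz derivative. Bounds on its second derivative hold almost everywhere.

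The \emph{cells} of side $W$ are the cubes $W(k+[0,1)^n)$, $k\in\mathbb Z^n$. Two distinct cells are \emph{adjacent} if their closures meet. We use the isodiametric inequality \cite{evans}: a measurable set of diameter at most $2r$ has volume at most $\omega_nr^n$, where $\omega_n$ is the volume of the unit ball. We also use the following classical factorization.

\begin{lemma}[\cite{benes,waksman}]\label{l:benes}
Every permutation of $\{0,1\}^m$ is a composition of $2m-1$ permutations such that, for $1\le k\le m$, the $k$th and the $(2m-k)$th can alter only the $k$th bit.
\end{lemma}

\section{Problem Formulation}\label{s:prob}
We consider $N$ labeled balls of diameter $D$ whose centers obey
\begin{equation}\label{dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i .
\end{equation}
The gap, bearing and gap rate of a pair are
\[
d_{ij}:=\|p_{ij}\|-D,\quad \eta_{ij}:=\frac{p_{ij}}{\|p_{ij}\|},\quad \dot d_{ij}=\eta_{ij}^\top v_{ij}.
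\]
A motion is \emph{collision-free} if it is $D$-separated at all times. Let $a>0$ and $\epsilon\in(0,1]$. A state $(p,v)$ is \emph{$(a,\epsilon)$-certified} if it satisfies the next two assumptions.

\begin{assumption}[Margin]\label{a:margin}
$d_{ij}\ge\epsilon D$ for all $i\ne j$.
\end{assumption}

\begin{assumption}[Pairwise braking]\label{a:brake}
For all $i\ne j$,
\begin{equation}\label{brake}
\dot d_{ij}\ge-2\sqrt{a\,d_{ij}} .
\end{equation}
\end{assumption}

Condition \eqref{brake} is the certificate of \cite{borrmann,wang}. It says that two robots, each braking along their bearing with acceleration $a$, cancel their closing rate within the gap. Like the avoidance term of DAF, it involves only the normal component of the relative velocity. In particular, it allows arbitrarily fast translation, rotation and expansion of the swarm.

\begin{assumption}[Individual feasibility]\label{a:nom}
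A \emph{nominal} motion $y$ is given on $[0,T]$, $0<T\le\infty$, with $\|\ddot y\|_\infty\le a$. The state $(y(0),\dot y(0))$ is $(a,\epsilon)$-certified. If $T<\infty$, so is $(y(T),-\dot y(T))$.
\end{assumption}

The nominal trajectories may be chosen independently of one another, and may even pass through a single point at the same instant. The objective is a collision-free motion with the same end states and duration as $y$, whose acceleration is at most a fixed multiple of $a$ for every $N$.

\section{Navigation with Size-Independent Acceleration}\label{s:main}
We describe the construction in units where $D=1$. Let $V\in(0,\infty]$ be a bound on $\|\dot y\|_\infty$, and define the time and length scales
\begin{equation}\label{scales}
\tau(t):=\min(t,T-t),\qquad \ell(t):=\min(a\tau^2,V\tau).
\end{equation}
For a pair at initial distance $r$, projecting onto the initial bearing and using \eqref{brake} gives, for every $\delta>0$,
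\begin{equation}\label{key}
\begin{split}
\|y_{ij}(t)\|&\ge r-2t\sqrt{ar}-at^2\\
&\ge(1-\delta)r-(1+1/\delta)at^2 .
\end{split}
\end{equation}
Thus the nominal motion may contain collisions, but it hardly compresses the swarm at scales much larger than $at^2$. The next lemma turns this into spare room.

\begin{lemma}[Capacity]\label{l:cap}
Let $s>s'>1$. There are $\gamma\in(0,1)$ and $K_0\ge1$, depending only on $n,s,s'$, such that the following holds for $L\ge0$ and $W\ge K_0(L+1)$. Each cell of side $W$ contains the same number $M\ge(W/(2s'))^n$ of points, called \emph{sites}, such that:
\begin{enumerate}
\item The sites of a cell are $s'$-separated and at distance at least $s'$ from every other cell.
\item If $x$ is $s$-separated and $\|z_{ij}\|\ge\|x_{ij}\|-L$ for all $i,j$, then each cell contains $z_i$ for at most $(1-\gamma)M$ indices $i$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:cap}.\end{proof}

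A \emph{maneuver} is a collision-free motion that starts and ends at rest and has $\|u\|_\infty\le1$. A single robot needs time $2\sqrt L$ to cover a distance $L$ in this way. A dense swarm needs no more, up to a constant.

\begin{lemma}[Rearrangement]\label{l:move}
For $s>1$ there is $C=C(n,s)$ such that any two $s$-separated configurations $x,x'$ with $\|x-x'\|_\infty\le L$ are joined by a maneuver of duration at most $C\sqrt L$. Every robot stays within $CL$ of its starting point, and robots farther than $CL$ from $\{x_j:x_j\ne x'_j\}$ do not move.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:move}.\end{proof}

We divide $(0,T)$ into steps $[t_k,t_{k+1}]$ of length proportional to $\tau(t_k)$. At each $t_k$, Lemma~\ref{l:cap} gives a separated waypoint near $y(t_k)$, and \eqref{key} allows the nominal velocities to be approximated by one smooth field $F$. On the step, we set
\begin{equation}\label{law}
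p_i=\xi_i+(t-t_k)F(\xi_i)+\beta(t)e_i,\qquad u_i=\ddot p_i .
\end{equation}
Here $\xi$ is a rearrangement from Lemma~\ref{l:move}, the second term carries the swarm with the flow, and the third matches the velocity of the next step. Each waypoint is computed from $y$ rather than from the preceding waypoint. Losses of separation therefore do not accumulate, however many steps are needed.

\begin{theorem}[Open space]\label{th:main}
For every $n\ge2$ and $\epsilon\in(0,1]$ there is $C=C(n,\epsilon)\ge1$ with the following property. Let $N,D,a,T$ be arbitrary, and let $y$ satisfy Assumption~\ref{a:nom} and $\|\dot y\|_\infty\le V\le\infty$. Then \eqref{dyn} has a collision-free solution on $[0,T]$ such that:
\begin{enumerate}
\item It has the same initial state as $y$ and, if $T<\infty$, the same final state.
\item $\|u\|_\infty\le Ca$, $\|v\|_\infty\le CV$ and $\|p(t)-y(t)\|_\infty\le C\ell(t)$.
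\item If $T=\infty$, then $p_i(t)=y_i(0)$ whenever $y_j\equiv y_j(0)$ on $[t/2,\infty)$ for all $j$ with $\|y_{ij}(0)\|\le Cat^2$, including $j=i$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

For fixed actuator limits, the factor can be paid in time instead.

\begin{corollary}[Arrival time]\label{c:time}
Let $C$ be as in Theorem~\ref{th:main}, and let the robots move in open space under the limits $\|u_i\|\le A$ and $\|v_i\|\le\bar V\le\infty$. Suppose that the initial state is $(A/C,\epsilon)$-certified with speeds at most $\bar V/C$, and that the targets are $(1+\epsilon)D$-separated. If each robot alone can come to rest at its target within time $T^*$, then all can do so without collision, under the same limits, within time $5CT^*$.
\end{corollary}
\begin{proof}
Each robot starts with speed at most $AT^*$, at distance at most $\min(AT^{*2}/2,\bar VT^*)$ from its target. Let it brake uniformly to rest in time $CT^*$. The remaining distance is at most $\min(CAT^{*2},2\bar VT^*)$. Cover it by a straight bang-bang motion of duration $4CT^*$. This nominal motion has acceleration at most $A/C$ and speed at most $\bar V/C$, so Theorem~\ref{th:main} applies.
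\end{proof}

We now add obstacles. Let $\X$ be the set in which the centers must remain, which plays the role of the practical free space in \cite{daf}. No convexity or curvature inequality is needed.

\begin{theorem}[Smooth workspaces]\label{th:smooth}
Let $\X\subset\R^n$ be the closure of a bounded connected open set of class $\mathcal C^2$, and let $\epsilon\in(0,1]$. There are $C,D_0>0$, depending only on $\X$ and $\epsilon$, such that the following holds for $D\le D_0$ and all $N$, $a$ and $T<\infty$. If $y$ satisfies Assumption~\ref{a:nom} and every $y_i$ stays in $\X$, then there is a collision-free motion in $\X$ with the same end states and duration as $y$, and with $\|u\|_\infty\le Ca$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:smooth}.\end{proof}

For transfers from rest to rest, \eqref{brake} is automatic, and slowing the motion by $\sqrt C$ restores the bound $a$. The swarm then needs at most $\sqrt C$ times as long as its slowest member. For stopping alone, neither regularity nor a map is required.

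\begin{theorem}[Arbitrary obstacles]\label{th:stop}
There is $C=C(n,\epsilon)$ with the following property. Let $\mathcal O\subset\R^n$ be closed and nonempty, and let $\rho_i:=\operatorname{dist}(p_i(0),\mathcal O)-D/2\ge0$. If the initial state is $(a,\epsilon)$-certified and $\|v_i(0)\|^2\le2a\rho_i$ for all $i$, then there is a collision-free motion with $\|u\|_\infty\le Ca$ such that:
\begin{enumerate}
\item $\|p_i(t)-p_i(0)\|\le\rho_i/2$ for all $t$, so no robot penetrates $\mathcal O$.
\item $p_i(t)=p_i(0)$ for all $t\ge\sqrt{\rho_i/a}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:stop}.\end{proof}

The motion in Theorem~\ref{th:stop} depends on the obstacles only through the initial clearances. It can serve as a backup for a reactive law: run that law while the inequalities in the hypotheses are strict, and switch when one becomes an equality. We do not claim that the certified set is invariant, and the motions above may leave it.

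Algorithm~\ref{alg} summarizes the construction behind Theorem~\ref{th:main}. It requires a common clock and shared nominal states.

\begin{algorithm}
\caption{Construction of the motion in Theorem~\ref{th:main}}\label{alg}
\begin{algorithmic}[1]
\For{each step $[t_k,t_{k+1}]$}
\State Assign $y(t_k)$ and $y(t_{k+1})$ to separated waypoints $g$ and $g'$ (Lemma~\ref{l:cap}).
\State Fit smooth fields $F,F'$ to $\dot y(t_k),\dot y(t_{k+1})$.
\State Solve $q_i+(t_{k+1}-t_k)F(q_i)=g'_i$.
\State Join $g$ to $q$ by $\xi$ in half a step (Lemma~\ref{l:move}).
\State Apply \eqref{law} with $e_i=F'(g'_i)-F(q_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Examples and Comparison}\label{s:ex}
The following examples are worked out analytically. In the first two, $D=1$.

\emph{The margin cannot be dropped.} We quantify the chain argument of \cite{wu}. Place $m+1$ robots on a line, $m=\lfloor1/\epsilon\rfloor$, with gaps $\epsilon$ and with neighbors closing at speed $2\sqrt{a\epsilon}$. For a pair $k$ links apart, \eqref{brake} reads $(k-1)(k\epsilon-1)\le0$, so the state is certified. At time $\sqrt{\epsilon/a}$ the ballistic spacing is $1-\epsilon$. If $\|u\|_\infty\le Ca$, each robot is then within $C\epsilon/2$ of its ballistic position.

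Suppose that there is no collision and $C\epsilon<1-\epsilon$. The order along the line is preserved, and neighbors are at least $1-C^2\epsilon^2$ apart along it. Hence
\[
m(1-C^2\epsilon^2)\le m(1-\epsilon)+C\epsilon .
\]
Since $m\ge1/(2\epsilon)$, this gives $C\ge\epsilon^{-1/2}-1$, which also holds if $C\epsilon\ge1-\epsilon$. The constant in Theorem~\ref{th:main} must therefore diverge as $\epsilon\to0$.

\emph{The square root cannot be improved.} Replace \eqref{brake} by $\dot d_{ij}\ge-\psi(d_{ij})$, where $\psi$ is positive and nondecreasing on $(0,\infty)$ and $\psi(d)/\sqrt d\to\infty$ as $d\to\infty$. Given any input bound $A$, choose $\delta>0$ with $A\delta^2<1/2$. Place $m^n$ robots on a cubic grid of spacing $1+\epsilon$, with $v_i=-p_i/(\delta\sqrt m)$.

A pair at distance $r\le2\sqrt n\,m$ closes at speed $r/(\delta\sqrt m)\le(2\sqrt n\,r)^{1/2}/\delta$. This is at most $\psi(r-1)$ for $r$ above a threshold independent of $m$. Below that threshold, the speed is at most $\psi(\epsilon)$ once $m$ is large. The modified condition thus holds. At time $\delta\sqrt m$, however, all centers lie in $\B(0,A\delta^2m/2)$. Without a collision, comparison of volumes would give $m\le A\delta^2m+1$, which is false for $m\ge2$.

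\emph{Comparison with DAF.} Near a flat wall, within a layer of width $\epsilon_1$, the avoidance term of \cite{daf} acting alone gives $\ddot d=-k_3\dot d/d$. Hence $\dot d+k_3\log d$ is constant. A robot entering the layer at closing speed $w\ge k_3$ has acceleration $k_3^2e^{w/k_3-1}/\epsilon_1$ when that speed has fallen to $k_3$, whereas uniform braking needs $w^2/(2\epsilon_1)$. With a fixed gain, this term does not stay within a constant factor of the braking acceleration at high speed, even for one constraint.

\section{Conclusion}\label{s:con}
For identical cooperating second-order robots, pairwise braking conditions and a fixed margin at the end states bound the cost of mutual avoidance by a factor independent of the size of the swarm. This holds in open space and, for small enough robots, in every bounded connected smooth workspace. The constants obtained are too large for direct use. Their optimal values, the case of unequal robots, and the design of a simple reactive law with the same guarantee are not settled here.

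\appendix
Except in Appendix~\ref{ap:smooth}, we take $D=1$. The letter $C$ and the notation $O(\cdot)$ refer to constants depending only on $n$ and the separation parameters, which may change between occurrences.

\subsection{Proof of Lemma~\ref{l:cap}}\label{ap:cap}
Let $P(r)$ be the largest size of a $1$-separated subset of $[0,r)^n$, and let $\Delta:=\inf_{r>0}P(r)/r^n$. Integer points show that $\Delta\ge1$. Choose $\delta\in(0,1/2)$ so small that
\[
1-\gamma:=\frac{(1+\delta)^{n+1}(1+2\delta)^n}{(1-\delta)^n}\Big(\frac{s'}{s}\Big)^n<1 .
\]
Choose $h>0$ with $P(h)\le(1+\delta)\Delta h^n$. Take $K_0$ so large that $W\ge K_0(L+1)$ implies $2s'\le\delta W$ and $L+sh\sqrt n\le2\delta^2W$.

The sites of a cell are a largest $s'$-separated subset of the concentric half-open cube of side $W-2s'$. Item 1) holds, and
\begin{equation}\label{M}
M\ge\Delta(1-\delta)^n(W/s')^n\ge(W/(2s'))^n .
\end{equation}

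For Item 2), put $r:=\delta W$ and consider the indices $i$ for which $z_i$ lies in a given ball of radius $r$. The corresponding points $x_i/s$ form a $1$-separated set $S$ of diameter at most $(2r+L)/s$. Integrating over all translates of $[0,h)^n$ the number of points of $S$ that they contain gives
\[
|S|\,h^n\le P(h)\operatorname{vol}\big(S-[0,h)^n\big).
\]
The set on the right has diameter at most $(2r+L)/s+h\sqrt n\le2(1+\delta)r/s$. By the isodiametric inequality,
\[
|S|\le(1+\delta)^{n+1}\Delta\,\omega_n(r/s)^n .
\]
Integrate this bound over the centers of the ball in the cube of side $W+2r$ concentric with a given cell. Each $z_i$ in the cell contributes $\omega_nr^n$. The number of such indices is thus at most $(1+\delta)^{n+1}(1+2\delta)^n\Delta(W/s)^n$, which is at most $(1-\gamma)M$ by \eqref{M}.

\subsection{Proof of Lemma~\ref{l:move}}\label{ap:move}
If every configuration on the segment from $x$ to $x'$ is $1$-separated, a common bang-bang time law turns this segment into a maneuver of duration $2\|x-x'\|_\infty^{1/2}$. We first treat sparse configurations. Let $K:=3\sqrt n+1$.

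\begin{lemma}\label{l:sparse}
Two $K$-separated configurations in $\B(o,r)$, $r\ge K$, are joined by a maneuver of duration $O(\sqrt r)$ inside $\B(o,4\sqrt n\,r)$.
\end{lemma}
\begin{proof}
Take $o=0$. In each configuration, move every robot straight to a nearest point of $3\mathbb Z^n$. Displacements are at most $3\sqrt n/2$, so this segment is $1$-separated. Choose $m$ with $r\le2^m<2r$. Since $r/3+1/2<r/2$, the robots now occupy distinct points of the grid
\[
\{3k:k\in\mathbb Z,\ -2^{m-1}\le k<2^{m-1}\}^n .
\]
Address each coordinate by the $m$ binary digits of $k+2^{m-1}$. Extend the required assignment to a permutation of the grid and apply Lemma~\ref{l:benes} to the $nm$ bits.

A factor that alters the digit of weight $2^b$ in one coordinate displaces each robot by $0$ or $\pm3\cdot2^b$ along that axis. Realize it by three segments. First, the three classes of robots step by $0$ or $\pm1$, respectively, along another axis. Next, they perform their displacements. Finally, they step back.

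During the first and last segments, the robots are within distance $1$ of distinct grid points, so they are $1$-separated. During the second, each class moves rigidly, and different classes differ by at least $1$ along the other axis. All coordinates stay within $3r+1\le4r$. Each bit is used at most twice, so the total duration is at most
\[
O(1)+2n\sum_{b=0}^{m-1}\big(4+2\sqrt{3\cdot2^b}\big)=O(\sqrt r).
\]
\end{proof}

Next we magnify small windows of a dense configuration, at the price of a slight compression around them.

\begin{lemma}\label{l:lens}
For $s'>1$ there is $\mu=\mu(n,s')>1$ with the following property. Let $r\ge1$, and let $Z$ be a finite set of points more than $2\mu r$ apart. Let $x,x'$ be $s'$-separated, and suppose that whenever $x_i\ne x'_i$, both points lie in $\B(o,r)$ for the same $o\in Z$. Then $x$ and $x'$ are joined by a maneuver of duration $O(\sqrt r)$ in which each robot is motionless or stays in one ball $\B(o,\mu r)$, $o\in Z$.
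\end{lemma}
\begin{proof}
Put $\lambda:=1/s'$ and $\mu:=(4\sqrt nK+1)/(1-\lambda)$. Let $\Psi$ be the identity outside the disjoint balls $\B(o,\mu r)$. Inside each, let $\Psi(o+\varrho w):=o+\phi(\varrho)w$ for $\|w\|=1$, where
\[
\phi(\varrho):=\begin{cases}K\varrho,&0\le\varrho\le r,\\ \lambda\varrho+(1-\lambda)\mu r,&r<\varrho\le\mu r.\end{cases}
\]
The map $\Psi$ sends each ball into itself. We claim that, for $z\ne z'$,
\begin{equation}\label{mono}
\big(\Psi(z)-\Psi(z')\big)^\top\frac{z-z'}{\|z-z'\|}\ge\lambda\|z-z'\| .
\end{equation}
For a single ball, extend $\phi$ by $\phi(\varrho)=\varrho$. Then $\chi(\varrho):=\phi(\varrho)-\lambda\varrho$ is nonnegative and nondecreasing. For unit vectors $w,w'$,
\begin{multline*}
\big(\chi(\varrho)w-\chi(\varrho')w'\big)^\top(\varrho w-\varrho'w')\\
\ge\big(\chi(\varrho)-\chi(\varrho')\big)(\varrho-\varrho')\ge0 .
\end{multline*}
This proves \eqref{mono} unless $z,z'$ lie in different balls. In that case, split $[z,z']$ at a point outside all the balls and add the two inequalities.

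By \eqref{mono}, the segments from $x$ to $\Psi(x)$ and from $\Psi(x')$ to $x'$ are $1$-separated. Their displacements are at most $\mu r$. A window $\B(o,r)$ contains the same robots in $x$ as in $x'$, and their images are $K$-separated in $\B(o,Kr)$. The images of all other robots are at distance at least $(1-\lambda)\mu r\ge4\sqrt nKr+1$ from $o$. The balls $\B(o,4\sqrt nKr)$ are also more than $2$ apart. We can therefore apply Lemma~\ref{l:sparse} in all windows simultaneously to pass from $\Psi(x)$ to $\Psi(x')$.
\end{proof}

We now prove Lemma~\ref{l:move}. If $2L\le s-1$, the straight segment suffices. Otherwise, apply Lemma~\ref{l:cap} with $s':=(1+s)/2$ and $W:=K_0(L+1)=O(L)$. Enlarge $K_0$ so that $\gamma M\ge2\cdot3^n$. In both $x$ and $x'$, each cell holds at most $(1-\gamma)M$ robots. The initial and final cells of a robot are equal or adjacent.

Call a cell \emph{busy} if it contains $x_j$ or $x'_j$ for some $j$ with $x_j\ne x'_j$. Put $r:=3\sqrt n\,W/2$, so that the ball of radius $r$ about the center of a cell contains all adjacent cells. Color the cells periodically with $O(1)$ colors so that centers of the same color are more than $2\mu r$ apart. Each phase below treats the busy cells one color at a time, by Lemma~\ref{l:lens}.

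\emph{Phase 1.} Move the robots of every busy cell to distinct sites of that cell.

\emph{Phase 2.} Let $N_{QQ'}$ be the number of robots with initial cell $Q$ and final cell $Q'$, and let $J:=\lceil2/\gamma\rceil$. In round $j=1,\dots,J$, every busy cell $Q'$ receives on vacant sites, from each adjacent $Q$, a batch of
\begin{equation}\label{batch}
\lfloor jN_{QQ'}/J\rfloor-\lfloor(j-1)N_{QQ'}/J\rfloor
\end{equation}
of these robots. During round $j$, the number of robots assigned to a cell $Q$ is at most
\begin{multline}\label{load}
\Big(1-\frac{j-1}J\Big)\sum_{Q'}N_{QQ'}+\frac jJ\sum_{Q'}N_{Q'Q}+3^n\\
\le(1+1/J)(1-\gamma)M+3^n\le M,
\end{multline}
where $3^n$ accounts for rounding. Enough sites are thus always vacant.

\emph{Phase 3.} Move the robots of every busy cell from their sites to their positions in $x'$.

By Item 1) of Lemma~\ref{l:cap}, the configurations between applications of Lemma~\ref{l:lens} are $s'$-separated, as required. There are $O(1)$ applications. Each lasts $O(\sqrt L)$ and moves robots only within distance $\mu r=O(L)$ of the center of a busy cell. Every such center is within $O(L)$ of some $x_j\ne x'_j$. This proves all the claims.

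\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}
Let $\sigma:=(1+\epsilon)^{1/5}\in(1,2)$. In Steps 1--3, fix $t\in(0,T)$, write $\tau,\ell$ for the scales \eqref{scales}, and evaluate $y$ at $t$. Put $x:=y(0)$ if $t\le T/2$ and $x:=y(T)$ otherwise, so that $x$ is $\sigma^5$-separated.

\emph{Step 1: estimates on the nominal motion.} There is $c=c(\epsilon)$ such that
\begin{align}
\|y_{ij}\|&\ge\|x_{ij}\|/\sigma-c\ell,\label{H1}\\
\tau\|\dot y_{ij}\|&\le3\|y_{ij}\|+c\ell.\label{H2}
\end{align}
By time reversal, assume $t\le T/2$. If $\ell=Vt$, both hold with $c=2$. If $\ell=at^2$, then \eqref{H1} is \eqref{key} with $\delta=1-1/\sigma$. Taylor's formula at $t$ gives $t\|\dot y_{ij}\|\le\|y_{ij}\|+\|x_{ij}\|+at^2$. Bounding $\|x_{ij}\|$ by \eqref{H1} and enlarging $c$ gives \eqref{H2}.

\emph{Step 2: waypoints.} There is a $\sigma^3$-separated configuration $g$ with
\begin{equation}\label{way}
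\|g-y\|_\infty=O(\ell).
\end{equation}
If $c\ell\le\sigma^4-\sigma^3$, take $g:=y$ and use \eqref{H1}. Otherwise, apply Lemma~\ref{l:cap} to $x/\sigma$ and $z=y$, with $s=\sigma^4$, $s'=\sigma^3$, $L=c\ell$ and $W=K_0(L+1)=O(\ell)$. In every cell that contains some $y_j\ne x_j$, assign all the robots of the cell to distinct sites. In the other cells, keep $g_j:=y_j=x_j$. The result is $\sigma^3$-separated by Item 1) of that lemma.

\emph{Step 3: velocity field.} There is a smooth map $F:\R^n\to\R^n$, with Lipschitz constant at most $8\sqrt n/\tau$, such that
\begin{equation}\label{field}
\|F(y_i)-\dot y_i\|=O(\ell/\tau),\qquad\|\nabla^2F\|=O(1/(\tau\ell)).
\end{equation}
We use a variant of McShane's extension formula \cite{mcshane}. Let $w_j$ be one coordinate of $\dot y_j$, and define
\[
f_\pm(z):=\max_j\big(\pm w_j-4\|z-y_j\|/\tau\big)_+ .
\]
By \eqref{H2}, $(\pm w_i)_+\le f_\pm(y_i)\le(\pm w_i)_++c\ell/\tau$. Hence $f_+-f_-$ is $8/\tau$-Lipschitz and within $c\ell/\tau$ of $w_i$ at $y_i$. The corresponding coordinate of $F$ is its convolution with a fixed smooth probability kernel, rescaled to be supported in $\B(0,\ell)$. This gives \eqref{field}.

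We record one more property. Suppose that $\dot y_i=0$ and that $\|y_{ij}\|\ge(c+4)\ell$ whenever $\dot y_j\ne0$. For such $j$ and $z\in\B(y_i,\ell)$, \eqref{H2} gives
\[
4\|z-y_j\|\ge3\|y_{ij}\|+c\ell\ge\tau\|\dot y_j\| .
\]
Thus $f_\pm=0$ on that ball, and $F(y_i)=0$.

\emph{Step 4: linking the waypoints.} Put $\kappa:=(1-1/\sigma)/4$ and $\theta:=\kappa/(16\sqrt n)$. The map $t\mapsto t+\theta\tau(t)$ is an increasing bijection of $(0,T)$ without fixed points. Let $(t_k)_{k\in\mathbb Z}$ be one of its orbits. It tends to $0$ as $k\to-\infty$ and to $T$ as $k\to\infty$.

Fix $k$. Let $\tau,\ell,g,F$ refer to $t_k$, let $g',F'$ refer to $t_{k+1}$, and put $h:=\theta\tau$. On the step, $\tau(t)\in[\tau/2,3\tau/2]$, $\ell(t)\in[\ell/4,9\ell/4]$, and
\begin{equation}\label{drift}
\|\dot y(t)-\dot y(t_k)\|_\infty\le\min(a\tau,2V)\le2\ell/\tau .
\end{equation}
Both $hF$ and $hF'$ are $\kappa$-Lipschitz. By the contraction principle, $\Phi(z):=z+hF(z)$ is a bijection, and it multiplies distances by factors in $[1-\kappa,1+\kappa]$.

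Let $q_i:=\Phi^{-1}(g'_i)$. Since $1+\kappa\le\sigma$, the configuration $q$ is $\sigma^2$-separated. By \eqref{way}--\eqref{drift}, both $g'_i$ and $\Phi(g_i)$ are within $O(\ell)$ of $y_i(t_k)+h\dot y_i(t_k)$. Hence $\|q-g\|_\infty=O(\ell)$.

Apply Lemma~\ref{l:move} with $s=\sigma$ to $g/\sigma$ and $q/\sigma$, and multiply the maneuver by $\sigma$. Extend it by waiting to the duration bound in that lemma, and rescale time to fill the first half of the step. Keep it equal to $q$ on the second half. We obtain a $\sigma$-separated motion $\xi$, at rest at both ends, with
\begin{equation}\label{xi}
\begin{gathered}
\|\xi-g\|_\infty=O(\ell),\qquad\|\dot\xi\|_\infty=O(\ell/\tau),\\
\|\ddot\xi\|_\infty=O(\ell/\tau^2).
\end{gathered}
\end{equation}
Let $e_i:=F'(g'_i)-F(q_i)$. By \eqref{way}--\eqref{drift} and the Lipschitz bounds,
\[
\|e\|_\infty=O(\ell/\tau),\qquad h\|e_{ij}\|\le3\kappa\|q_{ij}\| .
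\]
Let $\beta(t):=4h^{-2}(t-t_k-h/2)_+^2\,(t-t_{k+1})$. This function vanishes on the first half of the step and at $t_{k+1}$. It satisfies $\dot\beta(t_{k+1})=1$, $|\beta|\le h$, $|\dot\beta|\le1$ and $|\ddot\beta|\le8/h$.

Define $p$ by \eqref{law}. Robot $i$ goes from the state $(g_i,F(g_i))$ to the state $(g'_i,F'(g'_i))$, so consecutive steps join with continuous velocity. Since $\xi=q$ wherever $\beta\ne0$,
\[
\|p_{ij}\|\ge(1-4\kappa)\|\xi_{ij}\|=\|\xi_{ij}\|/\sigma\ge1 ,
\]
so there is no collision. With $G:=I+(t-t_k)\nabla F(\xi_i)$,
\begin{align*}
v_i&=F(\xi_i)+G\dot\xi_i+\dot\beta e_i,\\
u_i&=G\ddot\xi_i+2\nabla F(\xi_i)\dot\xi_i\\
&\quad+(t-t_k)\nabla^2F(\xi_i)[\dot\xi_i,\dot\xi_i]+\ddot\beta e_i .
\end{align*}
By \eqref{way}--\eqref{xi}, $\|u\|_\infty=O(\ell/\tau^2)$ and $\|v-\dot y\|_\infty=O(\ell/\tau)$. Integrating from $t_k$ gives $\|p-y\|_\infty=O(\ell)$. Since $\ell/\tau^2\le a$ and $\ell/\tau\le V$, Item 2) follows. Both $\ell$ and $\ell/\tau$ tend to zero with $\tau$, and $u$ is bounded. The motion therefore extends to $t=0$, and to $t=T$ if $T<\infty$, with the states of $y$. This is Item 1).

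\emph{Step 5: parked robots.} Let $T=\infty$ and $t\in[t_k,t_{k+1}]$, so that $t_k,t_{k+1}\in[t/2,3t/2]$. Call $j$ \emph{parked} if $y_j\equiv y_j(0)$ on $[t/2,\infty)$. Suppose that all $j$ with $\|y_{ij}(0)\|\le C_1at^2$ are parked, where $C_1$ is a large constant. By \eqref{H1}, at both $t_k$ and $t_{k+1}$ the nominal position of every unparked robot is at least $C_1at^2/3$ from $y_i(0)$.

Consider any $j$ with $\|y_j(t_k)-y_i(0)\|\le C_1at^2/6$. It is parked, and at both instants it is at least $C_1at^2/6$ from all unparked robots. For $C_1$ large, Step 2 gives $g_j=g'_j=y_j(0)$, and Step 3 shows that $F$ and $F'$ vanish at this point. Hence $q_j=g_j$ and $e_j=0$.

Every $j$ with $q_j\ne g_j$ thus satisfies $\|g_{ij}\|\ge C_1at^2/6-O(\ell)$. For $C_1$ large, Lemma~\ref{l:move} leaves robot $i$ motionless, and \eqref{law} gives $p_i(t)=y_i(0)$. Taking $C\ge C_1$ proves Item 3).

\subsection{Proof of Theorem~\ref{th:smooth}}\label{ap:smooth}
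Here $D$ is not normalized, and constants may also depend on $\X$. Lemmas~\ref{l:cap} and \ref{l:move} apply with lengths measured in units of $D$. The duration bound $C\sqrt L$ is unchanged, because multiplying lengths by $D$ and times by $\sqrt D$ preserves accelerations.

Put $s:=\sqrt{1+\epsilon}$. The signed distance $d$ to $\partial\X$, positive inside, is of class $\mathcal C^2$ near $\partial\X$. Cutting off and smoothing $3\nabla d$ gives a smooth compactly supported field $\nu$ with $\nu^\top\nabla d\ge2$ near $\partial\X$. By compactness, there is $b_0>0$ such that $b_0\nu$ is $(1-1/s)$-Lipschitz and
\begin{equation}\label{inward}
\B(z+b\nu(z),b)\subset\X\quad\text{for }z\in\X,\ 0\le b\le b_0 .
\end{equation}
Let $C'$ be the constant of Theorem~\ref{th:main} for the margin $s-1$, and let $\delta:=b_0/C'$.

\emph{Step 1: the case $aT^2\le\delta$.} Increasing the diameter to $sD$ at most halves the gaps of the end states, which are then $(2a,s-1)$-certified. Theorem~\ref{th:main} gives an $sD$-separated motion $z$ with the end states of $y$, with $\|\ddot z\|_\infty\le2C'a$ and $\|z-y\|_\infty\le2C'a\tau^2$. Define
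\[
b(t):=\frac{16C'a\,t^2(T-t)^2}{T^2},\qquad p_i:=z_i+b\,\nu(z_i).
\]
Then $4C'a\tau^2\le b\le b_0$, so $p$ is $D$-separated. Moreover, $p_i$ is within $2\|z_i-y_i\|\le b$ of $y_i+b\nu(y_i)$, so $p_i\in\X$ by \eqref{inward}. The end states are unchanged because $b$ and $\dot b$ vanish at $0$ and $T$.

The mean velocity of $z_i$ has norm at most $\operatorname{diam}(\X)/T$, so $\|\dot z\|_\infty=O(1/T)$. Also $b=O(aT^2)$, $\dot b=O(aT)$ and $\ddot b=O(a)$. Hence
\[
\ddot p_i=(I+b\nabla\nu)\ddot z_i+\ddot b\nu+2\dot b\nabla\nu\,\dot z_i+b\nabla^2\nu[\dot z_i,\dot z_i]=O(a).
\]

\emph{Step 2: transfers from rest to rest.} We show that, for small $D$, any two $s^2D$-separated configurations in $\X$ are joined by a maneuver in $\X$ of duration $O(1)$. The straight segments $x_i\mapsto x_i+b_0\nu(x_i)$ stay in $\X$ and are $sD$-separated. They bring both configurations into the compact connected set $\mathcal K:=\{z+b_0\nu(z):z\in\X\}$, whose $b_0$-neighborhood lies in $\X$.

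Fix a small $W>0$, and let $H$ be the number of cells of side $W$ that meet $\mathcal K$. These cells are connected under adjacency. Apply Lemma~\ref{l:cap} with $s':=(1+s)/2$ and $L=0$, taking $D_0$ so small that $W\ge K_0D$ and $\gamma M\ge2(H+1)$ for all $D\le D_0$.

Assign all robots to sites of their initial cells. Use the batches \eqref{batch} with $J:=\lceil4/\gamma\rceil$, now for all ordered pairs of distinct cells among these $H$. In each round, carry one batch at a time along a simple path of adjacent cells, placing it on vacant sites after each hop. A batch has at most $M/J+1$ robots. As in \eqref{load}, a cell never holds more than
\[
(1+1/J)(1-\gamma)M+H+M/J+1\le M
\]
robots. Finally, assign the robots to their final positions.

This gives a sequence of $s'D$-separated configurations with at most $JH^3+2$ transitions. All its points are within $\sqrt n\,W$ of $\mathcal K$, and each transition displaces robots by at most $2\sqrt n\,W$. Lemma~\ref{l:move} realizes each transition in time $O(\sqrt W)$ and within distance $C(n,\epsilon)W$ of $\mathcal K$. It suffices to have chosen $W$ with $C(n,\epsilon)W\le b_0$.

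\emph{Step 3: the case $aT^2>\delta$.} Considering mean velocities over intervals of length $\sqrt{\delta/a}$ gives $\|\dot y\|_\infty\le C_2\sqrt a$ for a constant $C_2$. Choose $\alpha\in(0,\sqrt\delta/3]$ with $\alpha^2+4C_2\alpha\le\delta$, and put $T_1:=\alpha/\sqrt a<T/3$. The motion
\[
t\mapsto y\big(t(1-t/T_1)^2\big),\qquad0\le t\le T_1,
\]
stays in $\X$ and leads from the initial state to $(y(0),0)$. Its acceleration is at most $\bar a:=(1+4C_2/\alpha)a$, and $\bar aT_1^2\le\delta$. Step 1, applied with $\bar a$, replaces it by a collision-free motion in $\X$ with acceleration $O(a)$.

By time reversal, the last $T_1$ time units can likewise lead from $(y(T),0)$ to the final state. At least $\sqrt{\delta/a}/3$ time units remain in between. Rescaling the maneuver of Step 2 to fit this interval joins $y(0)$ to $y(T)$ with acceleration $O(a)$.

\subsection{Proof of Theorem~\ref{th:stop}}\label{ap:stop}
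Let $C$ now be the constant of Theorem~\ref{th:main}. Put $\Lambda:=120C$ and $T_i:=\sqrt{\rho_i/a}/\Lambda$, and define on $[0,\infty)$
\[
y_i(t):=p_i(0)+t\,(1-t/T_i)_+^2\,v_i(0).
\]
If $\rho_i=0$, then $v_i(0)=0$ and we take $y_i$ constant. Otherwise, $\|\ddot y_i\|\le4\|v_i(0)\|/T_i\le\bar a:=6\Lambda a$. Apply Theorem~\ref{th:main} with $\bar a$ and $V=\infty$. It gives a collision-free motion with acceleration at most $C\bar a=\Lambda^2a/20$.

For $t\le3T_i$, Item 2) of that theorem gives
\[
\|p_i(t)-p_i(0)\|\le T_i\|v_i(0)\|+9C\bar aT_i^2\le\Big(\frac{\sqrt2}\Lambda+\frac9{20}\Big)\rho_i\le\frac{\rho_i}2 .
\]
For $t>3T_i$, consider any $j$ with $\|p_{ij}(0)\|\le C\bar at^2$. The distance to $\mathcal O$ is $1$-Lipschitz, so
\[
\rho_j\le\rho_i+C\bar at^2\le\Big(\frac19+\frac1{20}\Big)\Lambda^2at^2<\frac{\Lambda^2at^2}4 .
\]
Thus $T_j<t/2$, and Item 3) of Theorem~\ref{th:main} gives $p_i(t)=p_i(0)$. Since $3T_i\le\sqrt{\rho_i/a}/40$, both claims follow.

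\end{document}
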